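\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Limits of the greedy step in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy algorithms minimize a convex function with modulus of smoothness of order $u^q$, $1<q\le2$, with error $O(m^{1-q})$ after $m$ steps, provided a minimizer lies in the convex hull of the dictionary. For $q<2$ this can be far from the best $m$-term error, which is $O(m^{-q/2})$ in a Hilbert space. We show that the loss comes from the greedy step itself, and that no rule for choosing the coefficients repairs it. For the weak gradient greedy step with any weakness parameter $t<1$, the rate $m^{1-q}$ is optimal up to a power of $\ln m$ for every basis of every $q$-smooth Banach space, even when the minimizer is a basis element. For $t=1$ the optimal rate depends on the basis. Its exact order is $m^{-q/2}$ for an orthonormal basis, $\max(m^{-q/r},m^{1-q})$ or $\min(m^{-q/r},m^{1-q})$ being the two natural candidates for the trigonometric system in $L_r$, $2\le r<\infty$, of which we prove the second, and $m^{1-q}$ for a suitable conditional basis of a Hilbert space. A lower bound of order $m^{1-q}$ also holds in Euclidean spaces for algorithms that select elements by function values.
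\end{abstract}

\section{Introduction}

This paper concerns the best possible accuracy of greedy methods for sparse convex minimization. Let $X$ be a real Banach space. A dictionary $\D$ is a symmetric subset of its unit ball with dense linear span, and $A_1(\D)$ is the closed convex hull of $\D$. A normalized basis $\Psi=\{\psi_j\}_{j=1}^\infty$ is identified with the dictionary $\{\pm\psi_j\}$. Throughout,
$$
1<q\le 2,\qquad p:=q/(q-1).
$$
For a continuous convex function $E$ on $X$ put
$$
\rho(E,u):=\frac12\sup_{x\in X,\ \|y\|=1}\big(E(x+uy)+E(x-uy)-2E(x)\big).
$$
Let $\mathcal E_q(\D)$ be the class of those $E$ for which $\rho(E,u)\le u^q$, the set $D:=\{x:E(x)\le E(0)\}$ is bounded, and the minimum over $X$ is attained at a point of $A_1(\D)$. Such functions are Fr\'echet differentiable, and
\begin{equation}\label{smooth}
0\le E(x+y)-E(x)-\langle E'(x),y\rangle\le 2\rho(E,\|y\|)
\end{equation}
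(see \cite[Lemma 1.1]{T}).

Temlyakov \cite[Section 2]{T} proved that the Weak Chebyshev Greedy Algorithm WCGA(co) with weakness parameter $t\in(0,1]$ produces $m$-term approximants $G_m$ with
\begin{equation}\label{upper}
E(G_m)-\inf E\le C(q)\,t^{-q}m^{1-q},\qquad E\in\mathcal E_q(\D).
\end{equation}
He obtained the same order for two relaxed algorithms. Dereventsov and Temlyakov \cite{DT} extended it to all Weak Biorthogonal Greedy Algorithms.

The bound (\ref{upper}) involves neither the space nor the dictionary. It is sharp for the standard basis of $\ell_q$, because no $m$-term element does better there. But if $X$ is a Hilbert space, or $L_r$ with $2\le r<\infty$, then every $f\in A_1(\D)$ is within $Cm^{-1/2}$ of an $m$-term element (see \cite[Theorem 1.1]{T}). By (\ref{smooth}), applied at a minimizer, there are then $m$-term solutions with error $O(m^{-q/2})$. For $q<2$ this is better than (\ref{upper}) by a power of $m$.

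The introduction of \cite{T} classifies greedy algorithms by two independent choices. The first is the step that selects a new element, which is either the gradient greedy step or the $E$-greedy step. The second is the rule that builds $G_m$ from the selected elements, and six such rules are listed. We ask whether \emph{any} rule of the second kind can improve (\ref{upper}). We therefore consider the following scheme.

\medskip
{\bf Gradient-Type Greedy Algorithm (GTGA($t$)).} Put $\Phi_0:=\{0\}$. For $m=1,2,\dots$ do the following.

(1) Choose a functional $F_m\in\conv\{-E'(x):x\in\Phi_{m-1}\}$.

(2) Take an element $\varphi_m\in\D$ which is \emph{admissible}, that is,
$$
F_m(\varphi_m)\ge t\sup_{g\in\D}F_m(g).
$$

(3) Put $\Phi_m:=\Span\{\varphi_1,\dots,\varphi_m\}$ and choose $G_m\in\Phi_m$.

\medskip
An \emph{algorithm} is a rule for the choices in (1) and (3). It may use complete knowledge of $E$ and $\D$ and unlimited computation, and it need not decrease $E$. The choices in (2) form a \emph{realization} of the algorithm. The supremum in (2) is attained for all dictionaries used below.

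The gradient greedy step of \cite{T} is the case $F_m=-E'(G_{m-1})$. So the scheme contains all algorithms based on that step, including those of \cite{DT}. For $t=1$ it also contains the Frank--Wolfe method over $A_1(\D)$ started at $0$, its fully corrective version, and versions that average past gradients. We study the optimal error
$$
R_m(\D,q,t):=\inf_{\text{algorithms}}\ \sup_{E\in\mathcal E_q(\D)}\ \sup_{\text{realizations}}\big(E(G_m)-\inf E\big).
$$

We call $X$ \emph{$q$-smooth} if its norm has modulus of smoothness at most $\gamma u^q$ for some $\gamma$. In such a space there is a constant $C_X$ with
\begin{equation}\label{qsmooth}
\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+2C_X\|y\|^q
\end{equation}
(see \cite{BGHV}). The spaces $L_r$, $2\le r<\infty$, are $q$-smooth for all $q\le2$, and in a Hilbert space one can take $C_X=1$.

In Section 3 we prove that for $t<1$ the exponent in (\ref{upper}) cannot be improved for any basis.

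\begin{Theorem}\label{Tweak}
Let $\Psi$ be a normalized Schauder basis of an infinite-dimensional $q$-smooth space $X$. There are $c,C>0$, depending only on $X$, $\Psi$ and $q$, with the following property. For every $t\in(0,1)$ and $m\ge3$ there is $E\in\mathcal E_q(\Psi)$, minimized at an element of $\Psi$ and with $D\subset\{\|x\|\le10/(1-t)\}$, such that every GTGA($t$) satisfies
$$
E(G_m)-\inf E\ge c\,(m\ln m)^{1-q}\Big(\frac{1-t}{2}\Big)^{C\ln\ln m}
$$
for the realization that always takes the admissible element of smallest index. In particular, for fixed $t<1$ there are positive constants, independent of $m$, with
$$
c_1m^{1-q}(\ln m)^{-C_1}\le R_m(\Psi,q,t)\le C_2m^{1-q}.
$$
\end{Theorem}

For $t=1$ the answer depends on the basis. In Section 4 we find exact orders.

\begin{Theorem}\label{Texact}
The following relations hold with constants independent of $m$.

{\rm(a)} If $\Psi$ is an orthonormal basis of an infinite-dimensional Hilbert space, then
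$$
R_m(\Psi,q,1)\asymp m^{-q/2}.
$$

{\rm(b)} If $\mathcal T$ is the real trigonometric system normalized in $L_r(\T)$, $2\le r<\infty$, then
$$
R_m(\mathcal T,q,1)\asymp \min\big(m^{-q/r},\,m^{1-q}\big).
$$

{\rm(c)} A separable infinite-dimensional Hilbert space has a normalized Schauder basis $\Psi$, depending only on $q$, with
$$
R_m(\Psi,q,1)\asymp m^{1-q}.
$$
In each case the lower bound for a given $m$ is provided by one function, minimized at an element of the dictionary, and holds for all algorithms and all realizations.
\end{Theorem}

In (\ref{upper}) a constant weakness parameter affects only the constant. For the optimal error this is not so.

\begin{Corollary}
Let $q<2$ and let $\Psi$ be an orthonormal basis. The exponent of $R_m(\Psi,q,t)$ is discontinuous at $t=1$: it equals $1-q$ for every $t<1$ and $-q/2$ for $t=1$.
\end{Corollary}

In Section 5 we treat the second greedy step of \cite{T}, again at an arbitrary point of the current span.

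\medskip
{\bf $E$-greedy step.} Choose $z\in\Phi_{m-1}$ and take $\varphi_m\in\D$ with
$$
\inf_{c\in\R}E(z+c\varphi_m)=\inf_{g\in\D,\,c\in\R}E(z+cg).
$$

\begin{Theorem}\label{TE}
For every $m\ge1$ there are a compact dictionary $\D$ in the Euclidean space of dimension $4m+2$ and a function $E\in\mathcal E_q(\D)$ with a two-term minimizer such that the following holds. If each of $\varphi_1,\dots,\varphi_m$ is selected either by steps {\rm(1), (2)} with $t=1$ or by the $E$-greedy step, then
$$
\inf_{x\in\Phi_m}E(x)-\inf E\ge c(q)\,m^{1-q}.
$$
\end{Theorem}

Two terms are needed here, since the $E$-greedy step at $z=0$ finds a one-term minimizer at once.

We now compare these results with earlier lower bounds, which are of two kinds. Bounds of the first kind count terms; see Lan \cite{L} and Zhao \cite{Z}. Zhao proved that in Euclidean spaces of large dimension the optimal error after $m$ linear minimizations over a convex compact set is of order $m^{-q/2}$, when \emph{arbitrary} linear functionals may be used. His method evaluates gradients at auxiliary points, which need not lie in the span of the selected elements. He motivates this by Nesterov's example \cite{N18}, in which the Frank--Wolfe method fails for a nonsmooth function. Theorem \ref{TE} shows that for every $q<2$ one has to leave the greedy schemes above to get any improvement on the order $m^{1-q}$.

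Bounds of the second kind limit the information about $E$; see Nemirovski and Yudin \cite{NY} and Guzm\'an and Nemirovski \cite{GN}. They give $m^{1-q}$, up to a logarithm, on the cube with the $\ell_\infty$ norm, but only $m^{1-3q/2}$ on the Euclidean ball.

Neither argument applies to our examples, in which $E$ is completely known and has a minimizer with one or two terms. For $q<2$ we know of no earlier lower bound, valid for all coefficient rules, that exceeds the best $m$-term order.

\section{The basic construction}

All lower bounds use one function. Let $N\ge3$. For $\delta\in\R^N$, extended by zero to all integer indices, put
$$
T_j:=T_j(\delta):=\sum_{i>j}\delta_i,\qquad Q(\delta):=NT_0^2+\sum_{j=1}^NT_j^2 .
$$
Thus $T_j=T_0$ for $j\le0$. Suppose that $f\in X$, $g_1,\dots,g_N\in X^*$ and $M\ge1$ satisfy
\begin{equation}\label{A1}
\|f\|\le1,\qquad g_1(f)=\dots=g_N(f)=1,
\end{equation}
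\begin{equation}\label{A2}
\Big\|\sum_{i=1}^N\delta_ig_i\Big\|^p\le M^p\Big(Q(\delta)+\frac{\|\delta\|_1^2}{\ln N}\Big)\quad\text{whenever }\|\delta\|_1\le2 .
\end{equation}
Define
$$
Y_n:=\{x\in X:g_i(x)=0\text{ for }n<i\le N\},\qquad 0\le n<N .
$$
Let $\Delta:=\{\pi\in\R^N:\pi_i\ge0,\ \sum_i\pi_i\le1\}$ and $b:=1+1/\ln N\in(1,2)$. Put
$$
\Omega(\pi):=\frac1{12N}\Big(Q(\pi)+\sum_{i=1}^Ni\pi_i+\frac1b\sum_{i=1}^N\pi_i^b\Big),
$$
\begin{equation}\label{h}
h(x):=\max_{\pi\in\Delta}\Big(\sum_{i=1}^N\pi_i\big(1-g_i(x)\big)-\Omega(\pi)\Big).
\end{equation}
The function $\Omega$ is strictly convex, so the maximizer $\pi(x)$ is unique.

\begin{Lemma}\label{Lh}
Assume (\ref{A1}) and (\ref{A2}), and put $\Lambda:=(72N)^{q-1}M^q$.

{\rm(i)} The function $h$ is convex and nonnegative, $h(f)=0$ and $h(0)\le1$.

{\rm(ii)} We have $\rho(h,u)\le\Lambda u^q$ and $-h'(x)=\sum_i\pi_i(x)g_i$.

{\rm(iii)} If $1\le n\le N$ and $x\in Y_{n-1}$, then $h(x)\ge1/2$, and $\pi(x)$ is a probability vector supported on $\{1,\dots,n\}$.
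\end{Lemma}

\begin{proof}
Part (i) follows from $\Omega\ge0$, $\Omega(0)=0$ and (\ref{A1}).

We prove (iii). On $\Delta$ we have
$$
12N\,\partial_i\Omega(\pi)=2NT_0(\pi)+2\sum_{j=1}^{i-1}T_j(\pi)+i+\pi_i^{b-1}.
$$
Hence
\begin{equation}\label{d1}
0\le\partial_i\Omega\le\frac12,
\end{equation}
\begin{equation}\label{d2}
\partial_k\Omega(\pi)-\partial_n\Omega(\pi)>\frac{k-n-1}{12N}\qquad\text{if }k>n\text{ and }\pi_k>0 .
\end{equation}
Let $x\in Y_{n-1}$, so that $1-g_i(x)=1$ for $i\ge n$. By (\ref{d1}) we have $\Omega\le1/2$ on $\Delta$. Taking the $n$th unit vector in (\ref{h}) gives $h(x)\ge1/2$. If $\sum_i\pi_i<1$, then increasing $\pi_n$ increases the expression in (\ref{h}), by (\ref{d1}). If $\pi_k>0$ for some $k>n$, then moving a small mass from $k$ to $n$ increases it, by (\ref{d2}). This proves (iii).

We prove (ii). At a point of $\Delta$ with positive coordinates, the second derivative of $b^{-1}\sum_i\pi_i^b$ in a direction $\delta$ is
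$$
(b-1)\sum_i\pi_i^{b-2}\delta_i^2\ge\frac{(b-1)\|\delta\|_1^2}{\sum_i\pi_i^{2-b}}\ge\frac{(b-1)\|\delta\|_1^2}{N^{b-1}}=\frac{\|\delta\|_1^2}{e\ln N}.
$$
Let $\pi,\pi+\delta\in\Delta$ and $v:=\|\sum_i\delta_ig_i\|$. Taylor's formula, continuity and (\ref{A2}) give
$$
\Omega(\pi+\delta)-\Omega(\pi)-\langle\nabla\Omega(\pi),\delta\rangle
\ge\frac1{72N}\Big(Q(\delta)+\frac{\|\delta\|_1^2}{\ln N}\Big)\ge\frac{v^p}{72NM^p}.
$$
Now take $\pi=\pi(x)$. By first-order optimality, the value of the expression in (\ref{h}) at $\pi+\delta$ is at most $h(x)-v^p/(72NM^p)$. Replacing $x$ by $x+y$ changes this value by $-\sum_i(\pi_i+\delta_i)g_i(y)$. Therefore
$$
0\le h(x+y)-h(x)+\sum_i\pi_ig_i(y)\le\sup_{v\ge0}\Big(v\|y\|-\frac{v^p}{72NM^p}\Big)\le\Lambda\|y\|^q ,
$$
where the first inequality comes from $\delta=0$. This proves (ii).
\end{proof}

The level sets of $h$ are unbounded. A small perturbation corrects this.

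\begin{Lemma}\label{LE}
Let $X$ be $q$-smooth, assume (\ref{A1}) and (\ref{A2}), and let $0<\epsilon\le1$. There is a continuous convex function $E\ge0$ with $E(f)=0$, $\rho(E,u)\le u^q$ and $D\subset\{\|x\|\le2+2/\epsilon\}$ that has the following properties.

{\rm(i)} $E\ge c(X,q)M^{-q}N^{1-q}$ on $Y_{N-1}$.

{\rm(ii)} For $1\le n\le N$, every element of $\conv\{-E'(x):x\in Y_{n-1}\}$ is a positive multiple of a functional $F$ with
\begin{equation}\label{F}
\|F-F^0\|\le\epsilon,\qquad F^0=\sum_{i=1}^n\pi_ig_i,\quad\pi_i\ge0,\quad\sum_{i=1}^n\pi_i=1 .
\end{equation}
\end{Lemma}

\begin{proof}
Put $\omega(x):=\inf_z(\|z\|^q+\|x-z\|)$. This function is convex, nonnegative and $1$-Lipschitz, with $\omega(0)=0$ and $\omega(x)\ge\|x\|-1$. Using $z\pm y$ in the definition of $\omega(x\pm y)$, we get $\rho(\omega,u)\le C_Xu^q$ from (\ref{qsmooth}). Let
$$
E(x):=\frac{h(x)+\epsilon\,\omega(x-f)}{(1+C_X)\Lambda}.
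$$
Since $\Lambda\ge1$, we have $\rho(E,u)\le u^q$. For $x\in D$ we have $\epsilon\,\omega(x-f)\le h(0)+\epsilon\le2$, so $\|x\|\le2+2/\epsilon$. Properties (i) and (ii) follow from Lemma \ref{Lh} and $\|\omega'\|\le1$.
\end{proof}

It remains to choose the $g_i$ so that $M$ is small and the greedy step, applied to any functional (\ref{F}), selects an element of $Y_n$.

\section{The weak gradient greedy step}

Let $X$ and $\Psi$ be as in Theorem \ref{Tweak}, and let $\psi_j^*$ be the coefficient functionals. They form a seminormalized basis of the uniformly convex space $X^*$. By the theorem of Gurarii and Gurarii \cite{GG} (see also James \cite{J}), every such basis has an upper $\ell_\sigma$ estimate for some $\sigma>1$:
\begin{equation}\label{GG}
\Big\|\sum_jy_j\psi_j^*\Big\|\le C_\Psi\|y\|_\sigma .
\end{equation}
We may assume that $\sigma\le q$ and $C_\Psi\ge1$. Put $\vartheta:=2(1-1/\sigma)$, so that $0<\vartheta\le2/p\le1$.

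Define integer scales by
$$
s_0:=1,\qquad B_\ell:=\lfloor2s_\ell^{\vartheta/2}\rfloor,\qquad s_{\ell+1}:=B_\ell s_\ell .
$$
Let $N:=m+1$, and let $L$ be the least index with $s_L>N$. Since $s_1=2$ and $s_{\ell+1}\ge s_\ell^{1+\vartheta/2}$, we have
\begin{equation}\label{L}
L\le C(\vartheta)\ln\ln m .
\end{equation}

For $0\le\ell<L$, the \emph{windows of level $\ell$} are the integer intervals
$$
(ks_\ell-s_{\ell+1},\,ks_\ell],\qquad 1\le k\le N/s_\ell .
$$
There is one window of level $L$, namely $(0,N]$. List all windows as $I_1,\dots,I_J$ in nondecreasing order of their right endpoints, with the window of level $L$ last. Let $\ell(j)$ be the level of $I_j$. Put
$$
\eta:=\frac{1-t}2,\qquad w_\ell:=\eta^{\ell-L},\qquad g_i:=\sum_{j:\,i\in I_j}w_{\ell(j)}\psi_j^*,\qquad f:=\psi_J .
$$
Then (\ref{A1}) holds. With the notation $\delta(I):=\sum_{i\in I}\delta_i$ we have
\begin{equation}\label{sum}
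\sum_{i=1}^N\delta_ig_i=\sum_{j=1}^Jw_{\ell(j)}\,\delta(I_j)\,\psi_j^* .
\end{equation}
Let $J_n$ be the number of windows with right endpoint at most $n$. For $n<N$ the elements $\psi_1,\dots,\psi_{J_n}$ belong to $Y_n$.

The first lemma says that one of these elements always nearly maximizes $F^0$, however the mass $\pi$ is distributed.

\begin{Lemma}\label{Lcover}
Let $1\le n<N$, let $F^0$ be as in (\ref{F}), and put $\mu:=\max_{j\le J_n}F^0(\psi_j)$. Then $\mu\ge1$, and
$$
0\le F^0(\psi_j)\le\frac{\mu}{1-\eta}\qquad\text{for all }j .
$$
\end{Lemma}

\begin{proof}
Put $n_\ell:=s_\ell\lfloor n/s_\ell\rfloor$. Then $n=n_0\ge n_1\ge\dots\ge n_L=0$. For $\ell<L$ let
$$
W_\ell:=(n_\ell-s_{\ell+1},\,n_\ell]\supset(n_{\ell+1},\,n_\ell].
$$
If $n_\ell>0$, then $W_\ell$ is a window of level $\ell$ with right endpoint at most $n$. If $n_\ell=0$, then $\pi(W_\ell)=0$. In both cases (\ref{sum}) gives $\pi(W_\ell)\le\mu/w_\ell$.

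Let $I_j$ have level $\ell<L$ and right endpoint greater than $n$. Then
$$
I_j\cap[1,n]\subset(n_\ell-s_{\ell+1},\,n]\subset W_0\cup\dots\cup W_\ell ,
$$
and therefore
$$
F^0(\psi_j)=w_\ell\,\pi(I_j)\le\mu\sum_{k=0}^\ell\eta^{\ell-k}\le\frac\mu{1-\eta}.
$$
Next, $[1,n]\subset W_0\cup\dots\cup W_{L-1}$ and $\eta<1/2$, so
$$
F^0(\psi_J)=1\le\mu\sum_{k=0}^{L-1}\eta^{L-k}\le\mu .
$$
Finally, $F^0(\psi_j)=0$ for $j>J$.
\end{proof}

\begin{Lemma}\label{Lnorm}
Condition (\ref{A2}) holds with $M=24\,C_\Psi\,\eta^{-L}(\ln N)^{1/p}$.
\end{Lemma}

\begin{proof}
Let $d:=\|\delta\|_1\le2$ and $Q:=Q(\delta)$. Fix $\ell<L$ and write $s:=s_\ell$, $B:=B_\ell$. The sums of $\delta$ over the windows of level $\ell$ are
$$
y_k:=T_{(k-B)s}-T_{ks},\qquad1\le k\le N/s .
$$
Each index lies in at most $B$ of these windows, so $\|y\|_1\le Bd$.

For $k\in\mathbb Z$ let $A_k$ be the average of $T_j$ over $(k-1)s<j\le ks$. Put $z_k:=A_{k-B}-A_k$ for $1\le k\le N/s$. Since
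$$
|T_{ks}-A_k|\le\sum_{(k-1)s<i\le ks}|\delta_i| ,
$$
we have $\|y-z\|_1\le2d$. As $B\ge2$, it follows that $\|z\|_1\le2Bd$.

We have $A_k=T_0$ for $k\le0$. By Jensen's inequality, each of the sums $\sum A_k^2$ and $\sum A_{k-B}^2$ over $1\le k\le N/s$ is at most $Q/s$. Hence $\|z\|_2\le2(Q/s)^{1/2}$. H\"older's inequality and $B\le2s^{\vartheta/2}$ now give
$$
\|z\|_\sigma\le\|z\|_1^{1-\vartheta}\|z\|_2^{\vartheta}\le4\,d^{1-\vartheta}Q^{\vartheta/2}.
$$
With $a:=p\vartheta/2\le1$ we have, for $\delta\neq0$,
$$
\big(d^{1-\vartheta}Q^{\vartheta/2}\big)^p=d^{p-2}(d^2)^{1-a}Q^a\le2^{p}(d^2+Q),\qquad d^p\le2^p(d^2+Q).
$$
Therefore
$$
\|y\|_\sigma\le2d+\|z\|_\sigma\le12(d^2+Q)^{1/p}.
$$
The same bound holds for the single sum $T_0$ of level $L$. Since $\sum_\ell w_\ell\le2\eta^{-L}$, relations (\ref{GG}) and (\ref{sum}) yield
$$
\Big\|\sum_i\delta_ig_i\Big\|\le24\,C_\Psi\,\eta^{-L}(d^2+Q)^{1/p}.
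$$
It remains to note that $d^2+Q\le(Q+d^2/\ln N)\ln N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tweak}]
Take $E$ from Lemma \ref{LE} with $\epsilon:=\eta/2$. It belongs to $\mathcal E_q(\Psi)$ and is minimized at $\psi_J$. The set $D$ lies in the ball of radius $2+8/(1-t)\le10/(1-t)$.

We show by induction that $\Phi_n\subset Y_n$ for $n\le m$. This is clear for $n=0$. If $\Phi_{n-1}\subset Y_{n-1}$, then $F_n$ is a positive multiple of a functional $F$ as in (\ref{F}). By Lemma \ref{Lcover},
$$
\frac{\max_{j\le J_n}F(\psi_j)}{\sup_j|F(\psi_j)|}\ge\frac{\mu-\epsilon}{\mu/(1-\eta)+\epsilon}\ge(1-\eta)\frac{1-\epsilon}{1+\epsilon}\ge1-\eta-2\epsilon=t .
$$
So the admissible element of smallest index has index at most $J_n$, and it lies in $Y_n$.

Thus $G_m\in Y_{N-1}$. The lower bound follows from Lemma \ref{LE}(i), Lemma \ref{Lnorm} and (\ref{L}). The upper bound for $R_m$ is (\ref{upper}).
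\end{proof}

\section{The exact gradient greedy step}

We begin with the lower bounds in Theorem \ref{Texact}. In each of the three cases we choose $\psi_1,\dots,\psi_N\in\D$ and biorthogonal functionals $\psi_1^*,\dots,\psi_N^*$ that vanish on $\D\setminus\{\pm\psi_1,\dots,\pm\psi_N\}$. We then put
\begin{equation}\label{tri}
\kappa_j:=2-\frac jN,\qquad g_i:=\sum_{j=i}^N\kappa_j\psi_j^*,\qquad f:=\psi_N .
\end{equation}
Condition (\ref{A1}) holds, and $\psi_1,\dots,\psi_n\in Y_n$ for $n<N$. For $F^0$ as in (\ref{F}) we have
\begin{equation}\label{flat}
F^0(\psi_j)=\kappa_j,\qquad n\le j\le N .
\end{equation}

\begin{Lemma}\label{Ltri}
Let $X$ be $q$-smooth, and let the functionals (\ref{tri}) satisfy (\ref{A2}). Then there is $E\in\mathcal E_q(\D)$, minimized at $\psi_N$, such that every realization of every GTGA($1$) satisfies
$$
E(G_m)-\inf E\ge c(X,q)M^{-q}N^{1-q},\qquad m<N .
$$
\end{Lemma}

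\begin{proof}
Take $E$ from Lemma \ref{LE} with $\epsilon:=1/(3N)$. Suppose that $n<N$ and $\Phi_{n-1}\subset Y_{n-1}$. Then $F_n$ is a positive multiple of some $F$ as in (\ref{F}). By (\ref{flat}), every $g\in\D\setminus\{\pm\psi_1,\dots,\pm\psi_n\}$ satisfies
$$
F(g)\le\kappa_n-\frac1N+\epsilon<\kappa_n-\epsilon\le F(\psi_n).
$$
Hence $\varphi_n\in Y_n$. By induction $G_m\in Y_{N-1}$, and Lemma \ref{LE}(i) applies.
\end{proof}

To verify (\ref{A2}), note that
\begin{equation}\label{y}
\sum_i\delta_ig_i=\sum_{j=1}^Ny_j\psi_j^*,\qquad y_j:=\kappa_j(T_0-T_j).
\end{equation}
We identify $\T$ with $[-\pi,\pi]$ and use the normalized measure in $L_r(\T)$. A prime denotes the conjugate exponent.

\begin{Lemma}\label{LP}
Let $\|\delta\|_1\le2$, $Q:=Q(\delta)$ and $P(\theta):=\sum_{j=1}^Ny_je^{\ii j\theta}$. Then $\|y\|_2^2\le8Q$, and for $2\le\nu<\infty$
$$
\|P\|_{\nu'}\le C(\nu)Q^{1/\nu},\qquad
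\int_\T|P(\theta)|^2|\theta|^{1-2/\nu}\,d\theta\le C(\nu)Q^{2/\nu}.
$$
\end{Lemma}

\begin{proof}
The first claim follows from $y_j^2\le8(T_0^2+T_j^2)$. It gives $\|P\|_2^2\le8Q$.

Put $y_0:=y_{N+1}:=0$. We have $|y_j-y_{j-1}|\le2|\delta_j|+2/N$ for $1\le j\le N$, and $|y_N|\le2$. Hence
$$
|(1-e^{\ii\theta})P(\theta)|\le\sum_{j=1}^{N+1}|y_j-y_{j-1}|\le8,
$$
so that $|P(\theta)|\le4\pi/|\theta|$. For $\tau>0$ we use the $L_2$ bound on $|\theta|\le\tau$ and the pointwise bound elsewhere. This gives
$$
\int_\T|P|^{\nu'}d\theta\le C(\nu)\big(\tau^{1-\nu'/2}Q^{\nu'/2}+\tau^{1-\nu'}\big),
$$
$$
\int_\T|P|^2|\theta|^{1-2/\nu}d\theta\le C(\nu)\big(\tau^{1-2/\nu}Q+\tau^{-2/\nu}\big).
$$
We may assume $Q>0$, and we take $\tau=1/Q$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{Texact}]
Let $N:=m+2$. Suppose that for some $\nu\in[2,p]$ we have
\begin{equation}\label{nu}
\Big\|\sum_i\delta_ig_i\Big\|\le C\,Q(\delta)^{1/\nu},\qquad\|\delta\|_1\le2,
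\end{equation}
with $C$ independent of $N$. Since $Q(\delta)\le8N$, condition (\ref{A2}) then holds with $M=C'N^{1/\nu-1/p}$. As $q/p=q-1$, Lemma \ref{Ltri} gives the lower bound $cN^{-q/\nu}$. We verify (\ref{nu}) in each case.

(a) For an orthonormal basis, (\ref{nu}) holds with $\nu=2$ by (\ref{y}) and Lemma \ref{LP}.

(b) Let $\psi_j:=\cos j\theta/\|\cos\|_r$, and let $\psi_j^*$ be given by the kernel $2\|\cos\|_r\cos j\theta$. With $\nu:=\min(r,p)$ we get
$$
\Big\|\sum_jy_j\psi_j^*\Big\|\le2\|P\|_{r'}\le2\|P\|_{\nu'}\le CQ^{1/\nu}.
$$
Note that $m^{-q/\nu}=\min(m^{-q/r},m^{1-q})$.

(c) Let $\alpha:=1-2/p\in[0,1)$. Consider the complex-valued functions that are square integrable with respect to the probability measure $c_\alpha|\theta|^{-\alpha}d\theta$ on $\T$, regarded as a real Hilbert space. Let $H$ be the closed real span of the unit vectors $\psi_j:=e^{\ii j\theta}$, $j\ge1$. By Babenko's theorem \cite{B}, the Fourier partial sums are uniformly bounded in this weighted space, so $\{\psi_j\}$ is a Schauder basis of $H$. The coefficient functionals are
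$$
\psi_j^*(x)=\operatorname{Re}\frac1{2\pi}\int_\T x(\theta)e^{-\ii j\theta}d\theta .
$$
By the Cauchy--Schwarz inequality and Lemma \ref{LP},
$$
\Big\|\sum_jy_j\psi_j^*\Big\|^2\le C(q)\int_\T|P|^2|\theta|^\alpha d\theta\le C'(q)Q^{2/p}.
$$
Thus (\ref{nu}) holds with $\nu=p$, and $M$ depends only on $q$.
\end{proof}

We turn to the upper bounds. The following algorithm is essentially the greedy inverse scale space method of Moeller and Zhang \cite{MZ} (see also \cite{BMBO}), with least squares replaced by $E$. The increasing thresholds ensure that no element is selected twice.

\medskip
{\bf Chebyshev algorithm with accumulated gradient.} Put $G_0:=0$ and $S_0:=0$. At step $m\ge1$, stop if $E'(G_{m-1})=0$. Otherwise do the following.

(1) Choose $\lambda_m>0$ such that $S_m:=S_{m-1}-\lambda_mE'(G_{m-1})$ satisfies
$$
\sup_{g\in\D}S_m(g)=2-1/m .
$$

(2) Take any $\varphi_m\in\D$ at which this supremum is attained.

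(3) Let $G_m$ minimize $E$ on $\Phi_m$.

\medskip
The number $\lambda_m$ exists because the supremum depends continuously on it, is less than $2-1/m$ at $0$, and tends to infinity. The algorithm is a GTGA($1$) with $F_m=S_m/(\lambda_1+\dots+\lambda_m)$. Put
$$
\beta_m:=\inf\{\|F\|:F(g)\ge1\text{ for at least }m\text{ elements }g\in\D\}.
$$

\begin{Proposition}\label{Pup}
Let $\D$ be a normalized basis of a reflexive space, and let $E\in\mathcal E_q(\D)$. Every realization of this algorithm satisfies
$$
E(G_m)-\inf E\le2\rho(E,4/\beta_m).
$$
\end{Proposition}

\begin{proof}
Put $a_k:=E(G_k)-\inf E$. This sequence does not increase, and we may assume $a_m>0$. The functional $E'(G_{k-1})$ vanishes on $\Phi_{k-1}$. Hence $S_m(\varphi_j)=2-1/j$ for $j\le m$. So the $\varphi_j$ are distinct and $\|S_m\|\ge\beta_m$.

Let $f\in A_1(\D)$ be a minimizer. By convexity,
$$
a_{k-1}\le\langle-E'(G_{k-1}),f-G_{k-1}\rangle=\langle-E'(G_{k-1}),f\rangle .
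$$
Therefore
$$
a_m\sum_{k=1}^m\lambda_k\le\sum_{k=1}^m\lambda_ka_{k-1}\le S_m(f)\le2 .
$$
By (\ref{smooth}), for every $u>0$ we have $u\|E'(G_{k-1})\|\le a_{k-1}+2\rho(E,u)$. Multiplying by $\lambda_k$ and summing, we obtain
$$
u\beta_m\le2+4\rho(E,u)/a_m .
$$
The choice $u=4/\beta_m$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{Texact}]
For an orthonormal basis $\beta_m=m^{1/2}$. For $\mathcal T$ in $L_r$, the Hausdorff--Young inequality in $L_{r'}$ gives $\beta_m\ge cm^{1/r}$. Proposition \ref{Pup} thus yields the bounds $Cm^{-q/2}$ and $Cm^{-q/r}$. The bound $Cm^{1-q}$ in (b) and (c) is (\ref{upper}).
\end{proof}

\section{The $E$-greedy step}

The $E$-greedy step can detect a distant minimizer by a long line search. To prevent this we attach a penalized direction to each $\psi_j$. An algorithm could weaken the penalty by moving to a point where it is already large. At such a point, however, the best move will be to remove the penalty, and this move does not lead to any new $\psi_j$.

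\begin{proof}[Proof of Theorem \ref{TE}]
Let $N:=2m+1$. Let $U$ be the span of $\psi_1,\dots,\psi_N$ in the Hilbert space $H$ from the proof of Theorem \ref{Texact}(c). Let $h$ be the function (\ref{h}) on $U$ built from (\ref{tri}). By Lemma \ref{Lh}, $\rho(h,u)\le C(q)N^{q-1}u^q$.

Let $X:=U\oplus\R^N$ be the orthogonal sum, and let $e_j$ be the standard basis of $\R^N$. Define
$$
b_j:=\frac{(\psi_j,e_j)}{\sqrt2},\qquad\D:=\{\pm b_1,\dots,\pm b_N\}\cup\{(0,\xi):|\xi|=1\},
$$
$$
E_0(x,\xi):=h(x)+\epsilon\sum_{j=1}^N\big(|\psi_j^*(x)|-1\big)_+^q+K|\xi|^q,\qquad K:=6(24N)^{q-1}.
$$
Here $\epsilon>0$ is so small that the middle term has modulus of smoothness at most $u^q$.

The function $E_0$ is convex and nonnegative, has bounded level sets, and satisfies $\rho(E_0,u)\le C'(q)N^{q-1}u^q$. It vanishes at
$$
(\psi_N,0)=\sqrt2\,b_N-(0,e_N)\in3A_1(\D).
$$
Hence $E(z):=c(q)N^{1-q}E_0(3z)$ belongs to $\mathcal E_q(\D)$ for a suitable $c(q)>0$. This rescaling does not change which sequences $\varphi_1,\varphi_2,\dots$ can be selected, so we work with $E_0$.

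Put $Z_n:=\Span\{\psi_j\}_{j\le n}\oplus\Span\{e_j\}_{j\le n}$. We claim that if $1\le n\le N-2$ and the current span lies in $Z_{n-1}$, then either greedy step selects an element of $Z_{n+1}$. The claim gives $\Phi_m\subset Z_{2m}=Z_{N-1}$, where $E_0\ge1/2$ by Lemma \ref{Lh}(iii). So the claim implies the theorem.

\emph{The gradient step.} Let $F$ be a convex combination of negative gradients at points of $Z_{n-1}$. At such points the last two terms of $E_0$ have zero derivative along $b_j$ for $j\ge n$. By Lemma \ref{Lh} and (\ref{flat}),
$$
F(b_j)=\kappa_j/\sqrt2,\qquad j\ge n .
$$
So the maximum of $F$ over $\D$ is positive and is not attained at $\pm b_j$ with $j>n$. The $\R^N$-component $\zeta$ of $F$ lies in $\Span\{e_j\}_{j<n}$. If the maximum is attained at $(0,\xi)$, then $\zeta\ne0$ and $\xi=\zeta/|\zeta|$. In all cases the selected element lies in $Z_n$.

\emph{The $E$-greedy step.} Let $z=(x,\xi)\in Z_{n-1}$ and $v:=|\xi|$. Call $E_0(z)-\inf_cE_0(z+cg)$ the \emph{gain} of $g$. The gain of $b_n$ is positive, by the computation above. Among the elements $(0,\xi')$ the largest gain is $Kv^q$, and for $v>0$ it is attained only at $\xi'=\pm\xi/v$. So a selected element of this form lies in $Z_{n-1}$. It remains to exclude $\pm b_j$ with $j>n+1$.

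For $\kappa>0$ put
$$
\Gamma(\kappa):=\max_{c\in\R}\big(\kappa c-K(v^2+c^2)^{q/2}+Kv^q\big).
$$
The maximum is attained at a positive $c$, so $\Gamma$ is strictly increasing. For $j\ge n$, the sum of the first two terms of $E_0$ is convex and has derivative $-\kappa_j$ at $x$ along $\psi_j$. Hence the gain of $\pm b_j$ is at most $\Gamma(\kappa_j)$. It therefore suffices to find an element with gain at least $\Gamma(\kappa)$, where $\kappa:=\kappa_{n+1}$. The corresponding maximizer $c>0$ satisfies
\begin{equation}\label{c}
\kappa=qKc\,(v^2+c^2)^{q/2-1}.
\end{equation}

If $v\ge2c$, then (\ref{c}) gives
$$
\Gamma(\kappa)\le\kappa c\le2Kc^2v^{q-2}\le Kv^q ,
$$
and $(0,\xi/v)$ is such an element.

If $v<2c$, then (\ref{c}) gives $2\ge\kappa\ge Kc^{q-1}/3$. Thus $c\le1/(24N)$ and $c\kappa\le1/(12N)$. Put $x':=x+c\psi_{n+1}$. Then
$$
g_i(x')=g_i(x)+c\kappa\quad(i\le n+1),\qquad g_i(x')=0\quad(i\ge n+2).
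$$
In particular, $1-g_n(x')=1-c\kappa>1/2$, so $\pi(x')$ is a probability vector by (\ref{d1}). It is supported on $\{1,\dots,n+1\}$. Indeed, by (\ref{d2}) and $c\kappa\le1/(12N)$, moving mass from an index $k\ge n+2$ to $n$ would increase the expression in (\ref{h}). Using $\pi(x')$ in the definition of $h(x)$, we obtain
$$
h(x')\le h(x)-c\kappa .
$$
The middle term of $E_0$ has the same value at $x$ and $x'$, because $c\le1$. Hence the gain of $b_{n+1}$ is at least $\Gamma(\kappa)$. This proves the claim and the theorem.
\end{proof}

\section{Comments}

We first record the origin of the tools. The function (\ref{h}) is a smoothed maximum of shifted linear forms, the standard hard instance of \cite{NY} and \cite{GN}. Smoothing by a strongly convex term in the dual variable is due to Nesterov \cite{N05}, and powers close to $1$ as regularizers on the simplex go back to \cite{NY}. The feature of $\Omega$ needed here is that it smooths $h$ while keeping the support property of Lemma \ref{Lh}(iii) at \emph{every} point of $Y_{n-1}$. The triangular pattern (\ref{tri}) is familiar from James's work on reflexivity, and the basis in Theorem \ref{Texact}(c) is Babenko's conditional basis \cite{B}. Covering an interval by a few members of a sparse family, as in Lemma \ref{Lcover}, is a standard device for range queries \cite{Y}.

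In \cite{T} the modulus of smoothness is taken over $x\in D$ only. Our examples are smooth on the whole space, and the upper bounds use smoothness only at points of $D$. So the theorems hold with either definition.

The gradient greedy step of \cite{T} compares $\varphi_m$ with the whole dictionary, and it may return an element that was selected before. One can instead run step (2) over $\D\setminus\Phi_{m-1}$. The lower bounds of Theorem \ref{Texact} remain true with the same proof, since $\psi_n$ is still available at step $n$. Theorem \ref{Tweak} does not. To see this, choose $\lambda_m\ge0$ in the algorithm of Section 4 so that the supremum of $S_m$ over $\D\setminus\Phi_{m-1}$ equals $1$. Then $\sup_\D S_m\le1$ and $\|S_m\|\ge t\beta_m$, and the proof of Proposition \ref{Pup} gives the error bound $2\rho(E,2/(t\beta_m))$. For an orthonormal basis, this change in the definition of the weak step therefore improves the optimal exponent from $1-q$ to $-q/2$.

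Our lower bounds are of worst-case type: the function $E$ depends on $m$. In Theorem \ref{Tweak} the set $D$ is bounded uniformly in $m$, while in Theorems \ref{Texact} and \ref{TE} its diameter may grow with $m$. Neither (\ref{upper}) nor Proposition \ref{Pup} depends on this diameter.

Two questions remain open. We do not know whether a logarithmic factor is needed in Theorem \ref{Tweak}. Also, the upper bound in Theorem \ref{Texact}(a) uses averages of gradients. We do not know the optimal order for an orthonormal basis and $t=1$ when each $F_m$ must be the negative gradient at a single point.

\begin{thebibliography}{99}

\bibitem{B} K.I. Babenko, On conjugate functions, Dokl. Akad. Nauk SSSR 62 (1948), 157--160.

\bibitem{BGHV} J. Borwein, A.J. Guirao, P. H\'ajek and J. Vanderwerff, Uniformly convex functions on Banach spaces, Proc. Amer. Math. Soc. 137 (2009), 1081--1091.

\bibitem{BMBO} M. Burger, M. M\"oller, M. Benning and S. Osher, An adaptive inverse scale space method for compressed sensing, Math. Comp. 82 (2013), 269--299.

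\bibitem{DT} A.V. Dereventsov and V.N. Temlyakov, Biorthogonal greedy algorithms in convex optimization, arXiv:2001.05530.

\bibitem{GG} V.I. Gurarii and N.I. Gurarii, On bases in uniformly convex and uniformly smooth Banach spaces, Izv. Akad. Nauk SSSR Ser. Mat. 35 (1971), 210--215.

\bibitem{GN} C. Guzm\'an and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015), 1--14.

\bibitem{J} R.C. James, Super-reflexive spaces with bases, Pacific J. Math. 41 (1972), 409--419.

\bibitem{L} G. Lan, The complexity of large-scale convex programming under a linear optimization oracle, arXiv:1309.5550.

\bibitem{MZ} M. Moeller and X. Zhang, Fast sparse reconstruction: greedy inverse scale space flows, Math. Comp. 85 (2016), 179--208.

\bibitem{NY} A.S. Nemirovski and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

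\bibitem{N05} Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005), 127--152.

\bibitem{N18} Yu. Nesterov, Complexity bounds for primal-dual methods minimizing the model of objective function, Math. Program. 171 (2018), 311--330.

\bibitem{T} V.N. Temlyakov, Greedy approximation in convex optimization, arXiv:1206.0392; Constr. Approx. 41 (2015), 269--296.

\bibitem{Y} A.C. Yao, Space-time tradeoff for answering range queries, Proc. 14th ACM Symposium on Theory of Computing (1982), 128--136.

\bibitem{Z} R. Zhao, On the optimal linear minimization oracle complexity of active-hull methods for minimizing convex H\"older smooth functions, arXiv:2609.34101.

\end{thebibliography}

\end{document}
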